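\documentclass[onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tlin}{t^*_{\textrm{linear}}}

\begin{document}

\title{A Short Proof of the Fundamental Limit of Distributed Linear Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distributed encoding system, $K$ source nodes send field symbols to $N\ge K$ encoding nodes, which apply a maximum distance separable (MDS) code, one coordinate each. Up to $\beta<K$ sources are adversarial, and each of these may spread up to $v$ versions of its symbol. Abadi Khooshemehr and Maddah-Ali determined the least $t$ for which some linear code lets a decoder recover the honest symbols from every set of $t$ encoding nodes. Over a sufficiently large finite field, it is $\min\{N,K+2\beta(v-1)\}$. We give a short, self-contained proof of their theorem for the whole range of parameters. Achievability is a union bound over pairs of inputs, counted up to translation and scaling. The converse, which holds over every finite field, uses a greedy choice of encoding nodes and one column of an inverse matrix.
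\end{abstract}

\section{Introduction}
A codeword is normally computed in one place, from one message. In coded storage for a sharded blockchain \cite{polyshard}, by contrast, the parts of the message come from different sources, and each storage node computes its own coordinate of the codeword. A dishonest source can then give different nodes different versions of its part. The stored symbols need not form a codeword, and the data of the honest sources is put at risk.

Abadi Khooshemehr and Maddah-Ali \cite{source} formalized this situation as the problem of \emph{distributed encoding}. There are $K$ sources and $N\ge K$ encoding nodes, and at most $\beta<K$ of the sources send up to $v$ versions each. They asked how many encoding nodes a decoder must read, in the worst case, to learn the symbol of every honest source. For linear MDS codes over a large field, their answer is $\min\{N,K+2\beta(v-1)\}$. The purpose of this paper is to prove this result more simply. The following example shows the attack used in our converse.

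\textbf{Example $1$}. Let $K=3$, $N=5$, $\beta=1$ and $v=2$, and let the five nodes compute, over $\F_7$,
\[
x_1,\qquad x_2,\qquad x_3,\qquad x_1+x_2+x_3,\qquad x_1+2x_2+3x_3 .
\]
Source $1$ is adversarial. In one scenario $(x_2,x_3)=(1,0)$, and source $1$ sends $-1$ to node $4$ and $0$ to the other nodes. In another scenario $(x_2,x_3)=(0,0)$, and source $1$ sends $2$ to node $5$ and $0$ to the other nodes. Both times, nodes $1,3,4,5$ store $0,0,0,2$, so these four nodes do not determine $x_2$. Each spare version hides the change of $x_2$ from one node. In general, the two scenarios have $2\beta(v-1)$ spare versions between them.

\subsection{Related work}
The closest work is the original proof in \cite{source}. Its achievability part has three cases, according to how the true adversarial set meets the set presumed by the decoder. It expresses $v^2$ differences of versions through $2v-1$ of them, and then establishes the rank of a structured random matrix column by column. Its converse selects the adversaries and the decoding set with the help of two lemmas on the variables that the encoding functions depend on. It then forms a block system of equations, and uses a third lemma, proved by row exchanges, to give all the blocks full rank. A journal version appeared as \cite{journal}; our comparisons are with the arXiv text only. We know of no other proof of the theorem. The same authors later studied inconsistent sources in coded computing \cite{vers}, where the model and the threshold are different.

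From \cite{source} we keep the choice of codes (random or systematic), the exhaustive decoder, and the aim of producing two scenarios that the decoder cannot tell apart. Our analysis adapts two classical ideas. One is the union bound for random linear codes associated with the Gilbert--Varshamov bound \cite{gilbert,varshamov}. The other is the usual argument around the Singleton bound \cite{singleton}: take a codeword with $K-1$ zeros, and divide its other positions between two error patterns.

\subsection{Contributions}
The theorem belongs to \cite{source}. What we contribute is the following pair of arguments, which use none of the lemmas of that paper.
\begin{enumerate}
\item An achievability proof by counting, for large fields (Section \ref{sec:ach}).\\
After a translation and a scaling, there are too few pairs of inputs for any of them to be likely to confuse the decoder. One count covers all adversarial sets, and it replaces the three cases and their rank computations.
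\item A direct converse (Section \ref{sec:con}).\\
The obstacle to the Singleton argument is that a source cannot influence a node which gives it the coefficient zero. We let the adversaries first pick nodes that they can influence, and only afterwards decide which node to withhold from the decoder. In this order, no structural lemma is needed, and one argument covers all $N$ and $\beta$.
\end{enumerate}
Section \ref{sec:model} recalls the model and Section \ref{sec:main} states the theorem. Sections \ref{sec:ach} and \ref{sec:con} contain the proof, and Section \ref{sec:disc} notes what else it yields.

\section{Problem Formulation}\label{sec:model}
We use the model of \cite{source}. Let $1\le\beta<K\le N$ and $v\ge1$ be integers, let $\F$ be a field with $q$ elements, and write $[n]=\{1,\dots,n\}$. In an $(N,K,\beta,v)$ distributed encoding system, source $k\in[K]$ sends $x_{nk}\in\F$ to encoding node $n\in[N]$. An honest source $k$ sends its message $x_k$ to every node. The other sources form an unknown set $\cA$ of size at most $\beta$, and each of them uses at most $v$ distinct symbols. They may cooperate, but they do not see the honest messages.

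A linear code is given by a matrix $\bG=[g_{nk}]\in\F^{N\times K}$. Node $n$ receives $\bx_n=(x_{n1},\dots,x_{nK})$ and stores
\[
y_n=f_n(\bx_n)=\sum_{k\in[K]}g_{nk}x_{nk}.
\]
For $t\in[N]$, the code is \emph{$t$-correct} if two conditions hold.
\begin{itemize}
\item For every $\cT\subseteq[N]$ of size $t$, some decoder maps $(y_n)_{n\in\cT}$ to $(\hat x_1,\dots,\hat x_K)$ so that $\hat x_k=x_k$ for each honest $k$, whatever the messages, the set $\cA$ and the adversarial symbols are.
\item The code is MDS, that is, any $K$ rows of $\bG$ form an invertible matrix.
\end{itemize}
The least $t$ for which a $t$-correct linear code exists is denoted by $\tlin(N,K,\beta,v)$.

Both halves of the proof use the following terms.

\begin{definition}
Let $\cT\subseteq[N]$ be nonempty. An \emph{input} on $\cT$ is a matrix $\bX=[x_{nk}]_{n\in\cT,k\in[K]}$ with at most $\beta$ nonconstant columns, each containing at most $v$ distinct symbols. Two inputs $\bX,\bZ$, with rows $\bx_n,\bz_n$, form a \emph{collision} on $\cT$ if some column is constant in both, with different values, and
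\begin{equation}\label{eq:collision}
f_n(\bx_n-\bz_n)=0,\qquad n\in\cT .
\end{equation}
\end{definition}

\section{Main Result}\label{sec:main}
Throughout, we write
\[
m=\min\{N,\,K+2\beta(v-1)\},\qquad
C=\binom{K}{\beta}v^{\beta m},\qquad
q_0=K\binom{N}{K}+KC^2\binom{N}{m}.
\]

\begin{theorem}[Abadi Khooshemehr and Maddah-Ali \cite{source}]\label{thm:main}
For an $(N,K,\beta,v)$ distributed encoding system over a field of size $q>q_0$,
\[
\tlin(N,K,\beta,v)=m=
\begin{cases}
K+2\beta(v-1) & \text{if } N\ge K+2\beta(v-1),\\
N & \text{if } K\le N<K+2\beta(v-1).
\end{cases}
\]
Over any finite field, no linear code is $t$-correct for $t<m$.
\end{theorem}

A large field is a standing assumption in \cite{source}, and the condition $q>q_0$ only makes it explicit.

\section{Achievability Proof for $\tlin(N,K,\beta,v)$}\label{sec:ach}

\subsection{Code Construction}
Let $q>q_0$, and draw the entries of $\bG$ independently and uniformly from $\F$. If $K$ given rows are dependent, then one of them lies in the span of the preceding ones, which has probability at most $K/q$. Hence
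\begin{equation}\label{eq:mds}
\Pr[\bG\text{ is not MDS}]\le \frac{K}{q}\binom{N}{K}<1 .
\end{equation}

If $N<K+2\beta(v-1)$, take an MDS matrix and multiply it on the right by the inverse of its top $K\times K$ block. The resulting code is MDS, and node $k\in[K]$ stores $x_{kk}$. A decoder that reads all $N$ nodes outputs these $K$ symbols, so the code is $N$-correct.

In the rest of this section, $m=K+2\beta(v-1)\le N$, and we use the random matrix $\bG$ itself.

\subsection{Decoding Algorithm}
For each $k\in[K]$, the decoder looks for an input on $\cT$ that produces the observed symbols and has a constant $k$th column. It outputs that constant as $\hat x_k$, or $0$ if there is no such input.

If source $k$ is honest, then the true input is a candidate, and any candidate with a different constant forms a collision with it. The decoder is therefore correct whenever there is no collision on $\cT$.

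\subsection{Correctness Proof}
\begin{lemma}\label{lem:count}
Let $m=K+2\beta(v-1)\le N$, and fix $\cT\subseteq[N]$ of size $m$. The probability that there is a collision on $\cT$ is at most $KC^2/q$.
\end{lemma}

\begin{proof}
Call a pair of inputs $(\bX,\bZ)$ \emph{normalized} if the first row of $\bZ$ is zero and, for some $k$, column $k$ is all ones in $\bX$ and all zeros in $\bZ$. This notion does not involve $\bG$.

If there is a collision, then there is a normalized one. Indeed, suppose that column $k$ has the constant values $b$ in $\bX$ and $c\ne b$ in $\bZ$. Subtract the first row of $\bZ$ from all rows of both matrices, and divide both by $b-c$. The number of distinct symbols in each column is unchanged. Each difference $\bx_n-\bz_n$ is only rescaled, so \eqref{eq:collision} still holds.

At most $Cq^{\beta(v-1)}$ inputs have a given first row. To specify one, choose $\beta$ columns that include all the nonconstant ones, then $v-1$ further symbols for each of these columns, and then one of the $v$ available symbols for each of their $\beta m$ entries. In a normalized pair, the first row of $\bZ$ is fixed, and the first row of $\bX$ contains a $1$, which leaves it at most $Kq^{K-1}$ values. So the number of normalized pairs is at most
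\begin{equation}\label{eq:count}
Kq^{K-1}\big(Cq^{\beta(v-1)}\big)^2=KC^2q^{m-1}.
\end{equation}

For a fixed normalized pair, every vector $\bx_n-\bz_n$ is nonzero, since its $k$th entry is $1$. Thus the $m$ values $f_n(\bx_n-\bz_n)$ are uniform on $\F$. They are independent, because they use different rows of $\bG$. Hence \eqref{eq:collision} holds with probability $q^{-m}$, and a union bound over the pairs counted in \eqref{eq:count} proves the lemma.
\end{proof}

Adding \eqref{eq:mds} to the bounds of Lemma \ref{lem:count} for all $\binom{N}{m}$ sets $\cT$, we see that the code fails to be $m$-correct with probability at most $q_0/q<1$. This proves achievability.

\section{Converse Proof for $\tlin(N,K,\beta,v)$}\label{sec:con}
Let $\bG$ be any MDS matrix. Fix any set $\cA$ of $\beta$ sources and any source $k\notin\cA$. We construct a collision on $m-1$ of the first $m$ encoding nodes.

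\textbf{Step $\mathbf{1}$}. The sources in $\cA$ take turns in cyclic order. On its turn, source $a$ \emph{claims} an unclaimed node $n\in[m]$ with $g_{na}\ne0$. Such a node exists as long as at least $K$ nodes are unclaimed, because an invertible matrix has no zero column. Stop when exactly $K$ nodes of $[m]$ are unclaimed, and let $\cS$ be the set of these nodes. There are $m-K\le2\beta(v-1)$ turns, so each source claims at most $2(v-1)$ nodes.

\textbf{Step $\mathbf{2}$}. The rows of $\bG$ indexed by $\cS$ form an invertible matrix $\bG_{\cS}$. Row $k$ of $\bG_{\cS}^{-1}$ is nonzero, so some column $\bu$ of $\bG_{\cS}^{-1}$ has $u_k\ne0$. Let $s\in\cS$ be the index of this column. Then
\begin{equation}\label{eq:zeros}
f_n(\bu)=0,\qquad n\in\cS\setminus\{s\}.
\end{equation}
Put $\cT=[m]\setminus\{s\}$.

\textbf{Step $\mathbf{3}$}. Start with $\bx_n=\bu$ and $\bz_n=\mathbf{0}$ for all $n\in[N]$. For each $a\in\cA$, split the nodes claimed by $a$ into two groups of size at most $v-1$. For $n$ in the first group, subtract $f_n(\bu)/g_{na}$ from $x_{na}$. For $n$ in the second group, add $f_n(\bu)/g_{na}$ to $z_{na}$. In either case,
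\[
f_n(\bx_n-\bz_n)=f_n(\bu)-g_{na}\frac{f_n(\bu)}{g_{na}}=0 .
\]
The unclaimed nodes of $\cT$ satisfy the same equation by \eqref{eq:zeros}, so \eqref{eq:collision} holds on $\cT$.

In each of $\bX$ and $\bZ$, only the columns in $\cA$ were altered, and each in at most $v-1$ entries. Both matrices therefore describe legal runs of the system with adversarial set $\cA$. The honest source $k$ has message $u_k\neq0$ in one run and $0$ in the other, while the nodes of $\cT$ store the same symbols in both. Any decoder for $\cT$, or for a subset of $\cT$, errs in one of the two runs. Since $|\cT|=m-1$, the code is not $t$-correct for any $t<m$. This completes the proof of Theorem \ref{thm:main}. \hfill$\square$

\section{Discussion and Concluding Remarks}\label{sec:disc}
The term $2\beta(v-1)$ has the same origin in both directions: two inputs carry $\beta(v-1)$ spare versions each. In the achievability proof, a spare version multiplies the number of pairs by $q$, and one more encoding node pays for it. In the converse, a spare version cancels one encoding node. We close with two by-products.

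\subsection{The scope of the attack}
The converse in \cite{source} chooses the adversaries to suit the code, and concludes that some honest message is ambiguous. In Section \ref{sec:con}, both $\cA$ and the victim $k\notin\cA$ are arbitrary, and only $\cT$ is chosen to suit them. Moreover, we may add any fixed vector supported outside $\cA$ to all rows of $\bX$ and $\bZ$. This changes neither \eqref{eq:collision} nor the adversarial symbols. So the attack leaves $x_k$ ambiguous for every value of the honest messages, and needs no knowledge of them.

\subsection{Reed--Solomon codes}
Reed--Solomon codes with random evaluation points are also treated in \cite{source}. Our count covers them as well. Counting bad evaluation points in this manner is familiar from list decoding, see for example \cite{fks}.

\begin{lemma}
Let $m=K+2\beta(v-1)\le N$, and let $g_{nk}=\lambda_n^{k-1}$, where $\lambda_1,\dots,\lambda_N$ are independent and uniform on $\F$. The code fails to be $m$-correct with probability at most
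\[
\frac1q\left[\binom N2+KC^2(K-1)^m\binom Nm\right].
\]
\end{lemma}

\begin{proof}
The code is MDS unless two of the points coincide, which has probability at most $\binom N2/q$. For a normalized pair, $f_n(\bx_n-\bz_n)$ is the value at $\lambda_n$ of a fixed nonzero polynomial of degree less than $K$. So \eqref{eq:collision} holds with probability at most $((K-1)/q)^m$. Multiply by the count \eqref{eq:count} and by the number of sets $\cT$.
\end{proof}

We have not tried to optimize $q_0$, and our decoder is still an exhaustive search. The questions of \cite{source} on the smallest field, on efficient decoding and on nonlinear codes are not addressed here.

\end{document}
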